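# SHARP CAPACITY AND EIGENVALUE CONDITIONS FOR MONOTONE DUAL CERTIFICATES IN THE GENERALIZED PROBLEM OF BOLZA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galewska's dual sufficient criterion for the generalized problem of Bolza in a separable Hilbert space uses an operator function $Q$ that is only assumed to be differentiable almost everywhere. This assumption does not suffice. We determine how much regularity is needed when $Q$ is also norm continuous and nonincreasing up to an absolutely continuous term. In finite dimension nothing more is needed. In infinite dimension, the criterion is valid for all such $Q$ that have modulus of continuity $O(\omega)$, with $\omega$ concave, and are locally absolutely continuous off a compact set $K$, if and only if $K$ has zero capacity for the kernel $1/\omega$. When $K$ is the whole interval, this is Osgood's condition. For continuous nonincreasing $Q$ whose total decrement is compact with eigenvalues $\lambda_n$, the exact condition is $\sum 1/(n^2\lambda_n)=\infty$.

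## 1. Introduction

Let $X$ be a real separable Hilbert space. An *arc* is an absolutely continuous function from $[a,b]$ to $X$. Our subject is the problem

$$\text{(P)}\qquad \text{minimize } J(x):=l(x(a),x(b))+\int_a^b L(t,x(t),\dot x(t))\,dt$$

over all arcs. The functions $l$ and $L$ take values in $\mathbb R\cup\{+\infty\}$, and $L$ is Lebesgue $\times$ Borel measurable. The Hamiltonian is

$$H(t,x,p):=\sup_{v\in X}\{\langle p,v\rangle-L(t,x,v)\}. \tag{1.1}$$

Zeidan [11], [12] obtained sufficient conditions for (P) in $\mathbb R^n$ from a modified Hamilton–Jacobi inequality. Dual versions, based on Nowakowski's dual dynamic programming [10], were given in [8], [9], and Galewska [6] carried them over to Hilbert space. Her criterion asserts that an arc $\bar x$ is optimal among the arcs of the form $x(t)=\bar x(t)-Q(t)(p(t)-\bar p(t))$, where $p(t)$ stays near the dual arc $\bar p$. The operators $Q(t)$ may be indefinite and noninvertible. Remark 2 of [6] emphasizes that $Q$ is only required to have a derivative almost everywhere, in contrast to the bounded variation or absolute continuity assumed by Zeidan.

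The proof in [6], however, treats only the competitors for which $p(\cdot)$ can be chosen to be an arc. For other competitors the conclusion can fail, even in dimension one, if $Q$ has an increasing singular part (Example 1). The natural remedy is to let $Q$ increase only in an absolutely continuous way. We show that for continuous $Q$ this remedy works in finite dimension and fails in infinite dimension, and we find two exact thresholds for the failure.

The question concerns the monotonicity of $\langle Q(t)^{-1}x,x\rangle$ along a monotone path of operators. The closest results known to us compare the inverses of two ordered operators under hypotheses on their inertia [1] or on their ranges [5]. We make no such hypotheses. Osgood's condition is also known as a sharp threshold in a different problem with time-dependent operators, backward uniqueness for parabolic equations [4].

An arc $x$ *lies in* $T\subset[a,b]\times X$ if its graph is contained in $T$. For an arc $\bar p$ and $0<\varepsilon<\infty$, let $N_\varepsilon(\bar p)$ be the open $\varepsilon$-neighbourhood of $\bar p([a,b])$ in $X$.

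DEFINITION 1. An arc $\bar x$ lying in $T$, with $J(\bar x)$ finite, is a *strong minimum relative to $T$* if $J(x)\ge J(\bar x)$ for every arc $x$ lying in $T$.

Section 2 states a sufficiency theorem (Theorem 1) and two theorems showing that it is sharp (Theorems 2 and 3). They are proved in Section 3. Section 4 gives the scalar counterexample and some explicit thresholds.

## 2. Main results

Inequalities between self-adjoint operators are understood in the sense of quadratic forms. Continuity, variation and derivatives of operator functions refer to the operator norm.

DEFINITION 2. Let $\bar x$ and $\bar p$ be arcs with $J(\bar x)$ finite, and let $\varepsilon>0$. Let $Q$ be a function on $[a,b]$, differentiable a.e., whose values are bounded self-adjoint operators on $X$. Put

$$\Phi(t,p):=\bar x(t)-Q(t)(p-\bar p(t)),\qquad T:=\{(t,\Phi(t,p)):t\in[a,b],\ p\in N_\varepsilon(\bar p)\}.$$

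We call $(\bar p,Q,\varepsilon)$ a *dual certificate* for $\bar x$ if the following conditions hold.

(i) For a.e. $t$ and all $v\in X$,
$$L(t,\bar x,\dot{\bar x}+v)-L(t,\bar x,\dot{\bar x})\ge\langle\bar p,v\rangle .$$

(ii) For a.e. $t$ and all $p\in N_\varepsilon(\bar p)$,
$$H(t,\Phi(t,p),p)-H(t,\bar x,\bar p)\le\langle\dot{\bar x},p-\bar p\rangle+\langle\dot{\bar p},Q(p-\bar p)\rangle-\tfrac12\langle\dot Q(p-\bar p),p-\bar p\rangle .$$

(iii) For all $p_a,p_b\in N_\varepsilon(\bar p)$, with $x_a=\Phi(a,p_a)$ and $x_b=\Phi(b,p_b)$,
$$l(x_a,x_b)-l(\bar x(a),\bar x(b))\ge\tfrac12\langle\bar p(b)+p_b,\bar x(b)-x_b\rangle-\tfrac12\langle\bar p(a)+p_a,\bar x(a)-x_a\rangle .$$

These are the hypotheses of [6, Theorem 1], except that (iii) is imposed on all endpoints allowed by $T$. Our counterexamples therefore satisfy the hypotheses of [6] as well.

The one-sided assumption on $Q$ is the following.

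(M) $Q$ is continuous, and there is a nonnegative $g\in L^1(a,b)$ such that $Q(t)-Q(s)\le\big(\int_s^t g\big)\,\mathrm{id}$ whenever $s<t$.

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We say that $Q$ is *$\omega$-continuous* if $\|Q(t)-Q(s)\|\le C\omega(|t-s|)$ for some $C$. A compact set has *positive $\omega$-capacity* if it carries a probability measure $\mu$ of finite energy,

$$\iint\frac{d\mu(s)\,d\mu(t)}{\omega(|t-s|)}<\infty .$$

Otherwise it has *zero $\omega$-capacity*.

THEOREM 1. *Let $(\bar p,Q,\varepsilon)$ be a dual certificate for $\bar x$, and let $Q$ satisfy (M). Assume one of the following:*

*(a) $Q$ has bounded variation, which is automatic if $\dim X<\infty$;*

*(b) $Q$ is $\omega$-continuous for a modulus $\omega$, and is locally absolutely continuous outside a compact set $K\subset[a,b]$ of zero $\omega$-capacity;*

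*(c) $Q$ is nonincreasing, and $Q(a)-Q(b)$ is compact with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ satisfying $\sum_n 1/(n^2\lambda_n)=\infty$, where $1/0=\infty$.*

*Then $J$ is well defined, with values in $(-\infty,+\infty]$, on the arcs lying in $T$, and $\bar x$ is a strong minimum relative to $T$.*

Condition (b) is sharp already for the Lagrangian $\frac12\|v\|^2$.

THEOREM 2. *Let $\dim X=\infty$, let $\omega$ be a modulus, and let $K\subset[a,b]$ be a compact set of positive $\omega$-capacity. Consider*

$$J(x)=-\frac\kappa2\big(\|x(a)\|^2+\|x(b)\|^2\big)+\frac12\int_a^b\|\dot x\|^2dt. \tag{2.1}$$

*For every sufficiently small $\kappa>0$ there is a function $Q$ with the following properties.*

*(1) $Q$ is nonincreasing, $\omega$-continuous, and of class $C^\infty$ outside a compact subset of $K$ of measure zero. Every function $\langle Q(\cdot)v,v\rangle$, $v\in X$, is absolutely continuous.*

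*(2) For every $\varepsilon>0$, the triple $(0,Q,\varepsilon)$ is a dual certificate for $\bar x=0$.*

*(3) There is a Lipschitz arc $x$ such that, for every $\varepsilon>0$ and all sufficiently small $\eta>0$, the arc $\eta x$ lies in $T$ and $J(\eta x)<J(0)$.*

Condition (c) is sharp too.

THEOREM 3. *Let $\dim X=\infty$, and let $(\lambda_n)$ be a positive nonincreasing sequence tending to zero with $\sum_n1/(n^2\lambda_n)<\infty$. Consider*

$$J(x)=-\frac1{\lambda_1}\big(\|x(a)\|^2+\|x(b)\|^2\big)+\int_a^b\Big(\|\dot x\|+\frac12\|\dot x\|^2\Big)dt .$$

*Then $\bar x=0$ has a dual certificate $(0,Q,1)$ in which $Q$ is continuous and nonincreasing and $Q(a)-Q(b)$ is compact with eigenvalues $\lambda_n$. Nevertheless, arbitrarily small constant arcs of negative cost lie in $T$.*

Call a class of functions $Q$ *reliable* if, in every problem (P), an arc having a dual certificate with $Q$ in that class is a strong minimum relative to $T$.

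COROLLARY 1. *Let $\dim X=\infty$. Fix a modulus $\omega$, a compact set $K\subset[a,b]$, and a positive nonincreasing sequence $\lambda_n\to0$.*

*(1) The class of $\omega$-continuous $Q$ that satisfy (M) and are locally absolutely continuous outside $K$ is reliable if and only if $K$ has zero $\omega$-capacity.*

*(2) The class of all $\omega$-continuous $Q$ satisfying (M) is reliable if and only if $\int_0^1du/\omega(u)=\infty$.*

*(3) The class of continuous nonincreasing $Q$ for which $Q(a)-Q(b)$ is compact with eigenvalues $\lambda_n$ is reliable if and only if $\sum_n1/(n^2\lambda_n)=\infty$.*

## 3. Proofs of main results

We first reduce Theorem 1 to a statement about one scalar function. Fix a dual certificate satisfying (M) and an arc $x$ lying in $T$. Put $y=x-\bar x$ and $R=\varepsilon+\operatorname{diam}\bar p([a,b])$. For each $t$ choose $\xi(t)$, with no requirement of measurability, so that

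$$y(t)=-Q(t)\xi(t),\qquad \bar p(t)+\xi(t)\in N_\varepsilon(\bar p).$$

Then $\|\xi\|\le R$. The projection of $\xi(t)$ onto $(\ker Q(t))^\perp$ is

$$\xi_0(t)=-\lim_{n\to\infty}\big(Q(t)^2+n^{-1}\mathrm{id}\big)^{-1}Q(t)y(t).$$

Thus $\xi_0$ is Borel, $\|\xi_0\|\le R$ and $y=-Q\xi_0$. Define

$$w:=\langle y,\xi\rangle=\langle y,\xi_0\rangle,\qquad h:=2R\|\dot y\|+R^2g .$$

Self-adjointness gives, for all $s$ and $t$,

$$w(t)-w(s)=\langle y(t)-y(s),\xi(s)+\xi(t)\rangle+\langle(Q(t)-Q(s))\xi(s),\xi(t)\rangle, \tag{3.1}$$

and the same identity holds with $\xi_0$ in place of $\xi$. Hence $w$ is continuous, and it is absolutely continuous on every interval on which $Q$ is.

The graph of $\xi$ is a separable metric space, so it has at most countably many isolated points. For every other $t$ there are $t_n\to t$, $t_n\ne t$, with $\xi(t_n)\to\xi(t)$. By (3.1), at almost every point where $w$ is differentiable we therefore have

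$$\dot w=2\langle\dot y,\xi\rangle+\langle\dot Q\xi,\xi\rangle\le h. \tag{3.2}$$

The next proposition adapts the verification argument of [6].

PROPOSITION 1. *If $w(t)-C\int_a^th$ is nonincreasing for some constant $C$, then $J(x)$ is well defined and $J(x)\ge J(\bar x)$.*

Proof. Put $W=\langle\bar p,y\rangle+\frac12w$. This is the sum of an absolutely continuous function and a nonincreasing one. Hence $\dot W\in L^1$ and $\int_a^b\dot W\ge W(b)-W(a)$.

Condition (i) gives $H(t,\bar x,\bar p)=\langle\bar p,\dot{\bar x}\rangle-L(t,\bar x,\dot{\bar x})$ a.e. Apply (1.1) and (ii) with $p=\bar p(t)+\xi(t)$, and then use (3.2). We obtain, a.e.,

$$L(t,x,\dot x)-L(t,\bar x,\dot{\bar x})\ge\langle\bar p,\dot y\rangle+\langle\dot{\bar p},y\rangle+\langle\xi,\dot y\rangle+\tfrac12\langle\dot Q\xi,\xi\rangle=\dot W .$$

So $J(x)$ is well defined. Condition (iii) gives $l(x(a),x(b))-l(\bar x(a),\bar x(b))\ge W(a)-W(b)$. Integrating the first inequality and adding the second proves the assertion. ∎

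For a function $A$ and an interval $I=[\alpha,\beta]$, write $A[I]=A(\beta)-A(\alpha)$. Monotonicity enters through the following inequality.

LEMMA 1. *Let $A$ be a nondecreasing function on $I$ with bounded self-adjoint values. Let $\rho:I\to X$ and $c:I\to\mathbb R$ be bounded and Borel, and put $m=\int_Ic\rho$. Then*

$$\iint_{u<v}c(u)c(v)\langle(A(v)-A(u))\rho(u),\rho(v)\rangle\,du\,dv\le\tfrac14\langle A[I]m,m\rangle .$$

Proof. The integrand is Borel, because $A$ is weakly Borel and $X$ is separable. Given $u_1<\dots<u_n$ in $I$, put $D_k=A(u_{k+1})-A(u_k)\ge0$ and $P_k=\sum_{i\le k}c(u_i)\rho(u_i)$. Since $\langle D_k(P_n-2P_k),P_n-2P_k\rangle\ge0$, we have

$$\sum_{i<j}c(u_i)c(u_j)\langle(A(u_j)-A(u_i))\rho(u_i),\rho(u_j)\rangle=\sum_{k<n}\langle D_kP_k,P_n-P_k\rangle\le\tfrac14\langle A[I]P_n,P_n\rangle .$$

Apply this to $n$ independent uniformly distributed points of $I$, arranged in increasing order, and take expectations. The left side becomes $n(n-1)|I|^{-2}$ times the double integral. The right side becomes $\frac14n(n-1)|I|^{-2}\langle A[I]m,m\rangle+O(n)$. Let $n\to\infty$. ∎

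In case (c) we also use the weak type estimate for triangular truncation, due to Macaev, Gohberg and Krein [7]. The following form is recorded in [3, proof of Lemma 3.2]. There is an absolute constant $C_0\ge1$ such that, if $B$ is a square matrix with zero diagonal and $\tilde B_{ij}=\operatorname{sgn}(j-i)B_{ij}$, then

$$s_k(\tilde B)\le C_0\|B\|_1/k,\qquad k\ge1. \tag{3.3}$$

Here $s_k$ is the $k$-th largest singular value and $\|\cdot\|_1$ is the trace norm.

Proof of Theorem 1. The function $S(t)=\big(\int_a^tg\big)\mathrm{id}-Q(t)$ is nondecreasing. If $\dim X<\infty$, then $\|S[I]\|\le\operatorname{tr}S[I]$, so $Q$ has bounded variation, as asserted in (a). In case (c) we take $g=0$.

Put $\sigma=1/(48C_0)$ and $z(t)=w(t)-\int_a^th$. By Proposition 1, it suffices to exclude the existence of $t_0<t_1$ with

$$\delta:=z(t_1)-z(t_0)>\frac{28}\sigma\int_{t_0}^{t_1}h .$$

Suppose that such points exist. For $u\in[0,1]$, let $\theta(u)$ be the first $t\ge t_0$ at which $z(t)=z(t_0)+\delta u$. The function $\theta$ is strictly increasing, with values in $[t_0,t_1]$. Define

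$$A=\delta^{-1}S\circ\theta,\qquad\rho=\xi_0\circ\theta,\qquad Y=\delta^{-1}y\circ\theta,\qquad G(u)=\frac2\delta\int_{t_0}^{\theta(u)}h .$$

Then $G(1)<\sigma/14$. For $u<v$, identity (3.1) becomes

$$\langle(A(v)-A(u))\rho(u),\rho(v)\rangle=-(v-u)+E(u,v),$$

where

$$E(u,v)=\langle Y(v)-Y(u),\rho(u)+\rho(v)\rangle+\frac{\langle\rho(u),\rho(v)\rangle}\delta\int_{\theta(u)}^{\theta(v)}g-\frac{G(v)-G(u)}2. \tag{3.4}$$

By the definition of $h$, we have $|E(u,v)|\le G(v)-G(u)$.

Let $c$ be a step function of mean zero supported in an interval $I\subset[0,1]$. Put $\hat c(r)=\int_0^rc$ and $m=\int c\rho$. Writing $v-u=\int_u^vdr$ gives $-\iint_{u<v}c(u)c(v)(v-u)=\int\hat c^{\,2}$. Lemma 1 therefore yields

$$\tfrac14\langle A[I]m,m\rangle\ge\int_0^1\hat c^{\,2}+\iint_{u<v}c(u)c(v)E(u,v)\,du\,dv. \tag{3.5}$$

For a closed dyadic interval $I\subset[0,1]$, let $\chi_I$ equal $1/|I|$ on the left half of $I$, $-1/|I|$ on the right half, and zero elsewhere. Put $\rho_I=\int\chi_I\rho$. Then $\|\rho_I\|\le R$, and Bessel's inequality for the Haar system gives

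$$\sum_I|I|\,\|\rho_I\|^2\le R^2. \tag{3.6}$$

Call $I$ *good* if $G[I]\le\sigma|I|$, and *bad* otherwise. Any family of nonoverlapping bad intervals has total length less than $1/14$. In particular, at least half of the intervals of each generation are good.

Put $d_I=\|(Q\circ\theta)[I]\|$. For $c=\chi_I$ we have $\int\hat c^{\,2}=|I|/12$, and the last term in (3.5) has absolute value at most $G[I]/2$. The contribution of $g$ to $\langle A[I]\rho_I,\rho_I\rangle$ is also at most $G[I]/2$. Thus, for good $I$,

$$\delta^{-1}d_I\|\rho_I\|^2\ge\tfrac13|I|-\tfrac52G[I]\ge\tfrac16|I| .$$

So $d_I>0$ for good $I$, and (3.6) gives

$$\sum_{I\text{ good}}\frac{|I|^2}{d_I}\le\frac{6R^2}\delta. \tag{3.7}$$

*Case (a).* By the Cauchy–Schwarz inequality, each generation contributes at least $1/(4\operatorname{Var}Q)$ to the sum in (3.7). This is a contradiction.

*Case (b).* By (3.2), $z$ is locally nonincreasing outside $K$. Hence $\theta(u)\in K$ for every $u>0$.

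Let $7I$ denote the interval concentric with $I$ and seven times as long. Remove from $(0,1]$ the intervals $7I^*$, where $I^*$ runs over the maximal bad intervals. The remaining set $F$ has measure at least $1/2$.

Given $u<v$ in $F$, choose a dyadic interval $I\subset[u,v]$ with $|I|>(v-u)/4$. Then $u,v\in7I$. The interval $I$ is good, since otherwise $7I$ would be contained in some $7I^*$. Moreover, $d_I\le C\omega(\theta(v)-\theta(u))$. Consequently

$$\iint_{u,v\in F,\ u<v}\frac{du\,dv}{\omega(\theta(v)-\theta(u))}\le49C\sum_{I\text{ good}}\frac{|I|^2}{d_I}<\infty .$$

The image under $\theta$ of normalized Lebesgue measure on $F$ is thus a probability measure on $K$ of finite energy. This is a contradiction.

*Case (c).* Let $N=2^j\ge8$. Choose $N/2$ good intervals $I_i$ of length $1/N$, numbered from left to right. Put $\rho_i=\rho_{I_i}$ and $Y_i=\int\chi_{I_i}Y$. The oscillation of $Y$ on $I_i$ is at most $G[I_i]/(4R)$, so $\|Y_i\|\le\sigma/(8RN)$. The antisymmetric matrix $B_{ik}=\langle\rho_i,Y_k\rangle-\langle Y_i,\rho_k\rangle$ therefore satisfies

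$$\|B\|_1\le2\Big(\sum_i\|\rho_i\|^2\Big)^{1/2}\Big(\sum_i\|Y_i\|^2\Big)^{1/2}\le\frac\sigma8 .$$

For $\gamma\in\mathbb R^{N/2}$, apply (3.5) on $[0,1]$ to $c=\sum\gamma_i\chi_{I_i}$, so that $m=\sum\gamma_i\rho_i$. On a rectangle $I_i\times I_k$ with $i<k$, the terms of (3.4) that depend on one variable only contribute zero. Since $g=0$, the rectangle contributes $\gamma_i\gamma_kB_{ik}$. Writing $D=Q(a)-Q(b)$ and using $A(1)-A(0)\le D/\delta$, we get

$$\frac1{4\delta}\langle Dm,m\rangle\ge\Big(\frac1{12}-\frac\sigma2\Big)\frac{|\gamma|^2}N+\frac12\langle\tilde B\gamma,\gamma\rangle .$$

The matrix $\tilde B$ is symmetric. By (3.3), $|\langle\tilde B\gamma,\gamma\rangle|\le C_0\sigma|\gamma|^2/N$ on a subspace of codimension less than $N/8$. Require also that $m$ be orthogonal to the first $N/8-1$ eigenvectors of $D$. This leaves a subspace of dimension at least $N/4$ on which

$$\lambda_{N/8}\Big\|\sum_i\gamma_i\rho_i\Big\|^2\ge\frac{\delta|\gamma|^2}{4N}.$$

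Summing over an orthonormal basis of this subspace gives $\lambda_{N/8}\sum_i\|\rho_i\|^2\ge\delta/16$. Hence all $\lambda_n$ are positive, and (3.6) implies $\sum_j2^{-j}/\lambda_{2^j}<\infty$. But

$$\sum_{2^{j-1}<n\le2^j}\frac1{n^2\lambda_n}\le\frac{2^{1-j}}{\lambda_{2^j}},$$

which contradicts (c). ∎

Theorem 2 requires two lemmas. The first belongs to classical potential theory (see [2]), and we include a proof for completeness.

LEMMA 2. *The interval $[a,b]$ has positive $\omega$-capacity if and only if $\int_0^1du/\omega(u)<\infty$. If a compact set $K\subset[a,b]$ has positive $\omega$-capacity, then some compact set $K_0\subset K\cap(a,b)$ of measure zero carries a probability measure $\mu$ with*

$$\sup_t\int\frac{d\mu(r)}{\omega(|r-t|)}<\infty. \tag{3.8}$$

Proof. If the integral is finite, Lebesgue measure has finite energy. Conversely, let $\nu$ be a probability measure on $[a,b]$, and let $0<u\le b-a$. Divide $[a,b]$ into at most $2(b-a)/u$ intervals of length at most $u$. The Cauchy–Schwarz inequality gives

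$$(\nu\otimes\nu)\{|s-t|\le u\}\ge\frac u{2(b-a)}.$$

As $1/\omega$ is decreasing, the energy of $\nu$ is at least $\frac1{2(b-a)}\int_0^{b-a}du/\omega(u)$. This proves the first assertion.

Next we find a nonzero measure $\nu$ of finite energy on a compact null subset of $K$. Only the case $|K|>0$ needs an argument. By the first assertion, $\sum2^{-j}/\omega(2^{-j})<\infty$. Choose $1=\eta_0>\eta_1>\dots\to0$ so slowly that $\sum2^{-j}/(\eta_j\omega(2^{-j}))<\infty$. Form the symmetric Cantor set whose $j$-th generation consists of $2^j$ intervals of length $\ell_j=2^{-j}\eta_j$. This set is null.

Its natural measure $\nu_0$ gives mass at most $3\cdot2^{-j}$ to any interval of length $2\ell_j$. The energy of $\nu_0$ is thus at most $3\sum2^{-j}/\omega(\ell_{j+1})$, which is finite because $\omega(\ell_j)\ge\eta_j\omega(2^{-j})$. Since $\int\nu_0(K-s)\,ds=|K|>0$, some translate of $\nu_0$ gives positive mass to $K$. Let $\nu$ be its restriction to $K$.

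The measure $\nu$ has no atoms. Its potential $U(t)=\int d\nu(r)/\omega(|r-t|)$ is lower semicontinuous and finite $\nu$-a.e. Hence, for large $n$, the compact set

$$K_0=\{t\in\operatorname{supp}\nu\cap[a+1/n,b-1/n]:U(t)\le n\}$$

has positive mass. Let $\mu$ be the normalized restriction of $\nu$ to $K_0$. If $t^*$ is a point of $K_0$ nearest to $t$, then $\omega(|r-t^*|)\le\omega(2|r-t|)\le2\omega(|r-t|)$ for all $r\in K_0$. This gives (3.8). ∎

The second lemma constructs a singularity at a single point, near which the dual variable is unbounded. Averaging its translates against $\mu$ will make the dual variable bounded.

LEMMA 3. *Let $\omega$ be a modulus and let $0<d\le b-a$. There are an infinite-dimensional separable Hilbert space $Z$, a vector $e\ne0$ in $Z$, bounded self-adjoint operators $q(u)$ on $Z$ for $u\in\mathbb R$, and vectors $\varphi(u)\in Z$ for $u\ne0$, such that:*

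*(1) $q$ is nondecreasing and $\omega$-continuous, and $q$ and $\varphi$ are of class $C^\infty$ away from $0$;*

*(2) $q(u)=q(d)\ge0$ for $u\ge d$, $q(u)=q(-d)\le0$ for $u\le-d$, and $\|q(-d)\|=\|q(d)\|$;*

*(3) $q(u)\varphi(u)=e$ and $\|\varphi(u)\|^2+\|u\varphi'(u)\|^2\le C/\omega(|u|)$ for $0<|u|\le b-a$.*

Proof. For $n\ge0$ put $\omega_n=2^{-n}\omega(d)$ and $u_n=\omega^{-1}(\omega_n)$. Concavity gives $u_{n+1}\le u_n/2$. Let $Z$ have an orthogonal basis $\alpha_n^+,\alpha_n^-$, $n\ge0$, with $\|\alpha_n^\pm\|^2=\omega_n$. The dual basis is $\varphi_n^\pm=\alpha_n^\pm/\omega_n$. Put

$$e=\sum_n(\alpha_n^+-\alpha_n^-),\qquad f_n^\pm=\alpha_n^\pm-\alpha_n^\mp-2\sum_{k>n}\alpha_k^\mp .$$

Define $q_0$ by

$$\langle q_0\varphi_n^\pm,\varphi_k^\pm\rangle=\pm(1-\delta_{nk}),\qquad\langle q_0\varphi_n^\pm,\varphi_k^\mp\rangle=\pm\operatorname{sgn}(k-n).$$

This matrix is symmetric, and its entries in the normalized basis are bounded by $\sqrt{\omega_n\omega_k}$. So $q_0$ is a self-adjoint Hilbert–Schmidt operator. Pairing with each $\varphi_k^+$ and $\varphi_k^-$ shows that

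$$q_0\varphi_n^\pm=e\mp f_n^\pm. \tag{3.9}$$

Fix a smooth function $\vartheta$ that vanishes on $(-\infty,\frac12]$, equals $1$ on $[1,\infty)$, and satisfies $0\le\vartheta'\le3$. Put $\vartheta_n(u)=\vartheta(u/u_n)$. With $f\otimes f=\langle f,\cdot\rangle f$, define

$$q(u)=q_0+\sum_n\vartheta_n(u)\,f_n^+\otimes f_n^+-\sum_n\vartheta_n(-u)\,f_n^-\otimes f_n^- .$$

The series converge in norm, and $q$ is nondecreasing. Near any $u\ne0$ only finitely many terms are nonconstant, so $q$ is smooth there.

For either sign, the map $\alpha_n^\pm\mapsto f_n^\pm$ is a combination of isometries whose coefficients have absolute sum $2+2\sum_{j\ge1}2^{-j/2}<7$. Hence

$$\Big\|\sum_nc_nf_n^\pm\otimes f_n^\pm\Big\|\le49\sup_n\omega_n|c_n| .$$

By concavity,

$$\omega_n|\vartheta_n(u)-\vartheta_n(v)|\le\omega(u_n)\min\{1,3|u-v|/u_n\}\le3\omega(|u-v|).$$

Thus $q$ is $\omega$-continuous.

Since $\langle f_k^\pm,\varphi_n^\pm\rangle=\delta_{kn}$, formula (3.9) gives

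$$q(\pm u)\varphi_n^\pm=e\qquad\text{for }u\ge u_n. \tag{3.10}$$

Put $\varphi(\pm u)=\varphi_1^\pm$ for $u\ge u_0$, and

$$\varphi(\pm u)=\vartheta_n(u)\varphi_{n+1}^\pm+(1-\vartheta_n(u))\varphi_{n+2}^\pm\qquad\text{for }u_{n+1}\le u\le u_n .$$

The pieces join smoothly, and (3.10) gives $q\varphi=e$. On $[u_{n+1},u_n]$ we have $\|\varphi(\pm u)\|^2\le4/\omega_n$, $\|u\varphi'(\pm u)\|^2\le54/\omega_n$ and $\omega(u)\le\omega_n$. As $\varphi$ is constant beyond $\pm u_0$, this proves (1) and (3).

Clearly $q$ is constant on $[d,\infty)$. By (3.10), the self-adjoint operator $q(d)-e\otimes e$ annihilates every $\varphi_n^+$. Let $v=\sum c_k\varphi_k^-$ be a finite sum, and put $s=\sum c_k$. Keeping only the term $n=0$ of the series for $q(d)$, we find

$$\langle(q(d)-e\otimes e)v,v\rangle\ge-2s^2+c_0^2+(2s-c_0)^2=2(s-c_0)^2\ge0 .$$

Therefore $q(d)\ge e\otimes e\ge0$. The unitary operator that interchanges $\alpha_n^+$ and $\alpha_n^-$ transforms $q(u)$ into $-q(-u)$. This proves (2). ∎

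Proof of Theorem 2. Take $\mu$ and $K_0$ from Lemma 2, and apply Lemma 3 with $d=\operatorname{dist}(K_0,\{a,b\})$. Identify $X$ with $L^2(\mu;Z)$. For $0<\kappa<1/(b-a)$ define $N>0$ by $\kappa^{-1}=N\|q(d)\|+b-a$, and put

$$(Q(t)v)(r)=Nq(r-t)v(r)+(r-t)v(r).$$

Then $Q$ is $\omega$-continuous, $Q$ is smooth outside $K_0$, and $Q(t)-Q(s)\le-(t-s)\,\mathrm{id}$ for $s<t$. Each quadratic form of $q$ is continuous, monotone and smooth away from $0$, hence absolutely continuous. Tonelli's theorem now gives

$$\langle(Q(s)-Q(t))v,v\rangle=\int_s^t\Big(\|v\|^2+N\int\langle q'(r-\tau)v(r),v(r)\rangle\,d\mu(r)\Big)d\tau .$$

This proves (1).

For (2.1) with $\bar x=\bar p=0$, condition (i) is clear. Since $H=\frac12\|p\|^2$, condition (ii) follows from $\dot Q\le-\mathrm{id}$. Lemma 3(2) gives $0\le Q(a)\le\kappa^{-1}\mathrm{id}$ and $0\le-Q(b)\le\kappa^{-1}\mathrm{id}$. Therefore

$$\kappa\|Q(a)p\|^2\le\langle Q(a)p,p\rangle,\qquad\kappa\|Q(b)p\|^2\le-\langle Q(b)p,p\rangle \tag{3.11}$$

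for all $p\in X$. These inequalities imply (iii), and (2) follows.

In the rest of the proof, the constants $C$ do not depend on $N$. Put $\xi(t)(r)=\varphi(r-t)$. By (3.8) and Lemma 3(3), $\|\xi(t)\|\le C$ for every $t\in[a,b]$. Let $x(t)=-Q(t)\xi(t)$. Then

$$x(t)(r)=-Ne-\zeta(r-t),\qquad\text{where }\zeta(u)=u\varphi(u),\quad\zeta(0)=0 .$$

For $0<|u|\le b-a$ we have $\|\zeta(u)\|^2\le C|u|$ and $\|\zeta'(u)\|^2\le C/\omega(|u|)\le C/|u|$. So $\zeta$ is absolutely continuous. By (3.8), for $s<t$,

$$\|x(t)-x(s)\|^2\le(t-s)\int_s^t\!\!\int\|\zeta'(r-\tau)\|^2\,d\mu(r)\,d\tau\le C(t-s)^2 .$$

Thus $x$ is a Lipschitz arc, and for large $N$

$$J(x)\le C-\kappa(N\|e\|-C)^2 .$$

As $\kappa\to0$ we have $N\to\infty$ and $\kappa N\to1/\|q(d)\|$. Hence $J(x)<0$ for small $\kappa$. Finally, $J(\eta x)=\eta^2J(x)$, and $\eta x$ lies in $T$ whenever $\eta\sup_t\|\xi(t)\|<\varepsilon$. ∎

Proof of Theorem 3. Identify $X$ with $L^2(0,1)$, and let $e_n(r)=\sqrt2\sin n\pi r$. Define a compact positive operator $\Lambda$ by $\Lambda e_n=\sqrt{\lambda_n/2}\,e_n$. Let $\tau$ be the Cantor function mapping $[a,b]$ onto $[0,1]$. Let $M_t$ be multiplication by $\psi_t(r)=\operatorname{sgn}(r-\tau(t))$, and put

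$$Q(t)=\Lambda M_t\Lambda .$$

The family $M_t$ is nonincreasing and strongly continuous. Since $\Lambda$ is compact, $Q$ is nonincreasing and norm continuous. Also $\dot Q=0$ a.e. and $Q(a)=\Lambda^2=-Q(b)$, so $Q(a)-Q(b)$ has the eigenvalues $\lambda_n$.

Condition (i) is clear. The Hamiltonian $\frac12(\|p\|-1)_+^2$ vanishes for $\|p\|<1$, which gives (ii). The inequalities (3.11) hold with $\kappa=2/\lambda_1$, which gives (iii).

Direct integration shows that $|\langle\psi_t,e_n\rangle|\le4\sqrt2/(n\pi)$. Hence $\xi(t)=\Lambda^{-1}\psi_t$ exists for every $t$, and

$$\|\xi(t)\|^2\le\frac{64}{\pi^2}\sum_n\frac1{n^2\lambda_n}<\infty .$$

Since $\psi_t^2=1$ a.e., we have $Q(t)\xi(t)=\Lambda1$. For small $\eta>0$ the nonzero constant arc $-\eta\Lambda1$ therefore lies in $T$, and its cost is negative. ∎

REMARK 1. In this construction every $Q(t)$ is injective, and for $e=\Lambda1$ we have $\langle Q(t)^{-1}e,e\rangle=1-2\tau(t)$. So a quadratic form of the inverse decreases together with $Q$, although $Q$ is norm continuous and $Q(t)^{-1}e$ stays bounded.

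Proof of Corollary 1. Part (1) follows from Theorems 1(b) and 2. Part (2) is the case $K=[a,b]$ combined with Lemma 2. Part (3) follows from Theorems 1(c) and 3. ∎

## 4. Examples

The first example shows that (M) cannot be omitted from Theorem 1. The second evaluates the thresholds of Corollary 1.

EXAMPLE 1. Let $X=\mathbb R$, and minimize $J(x)=\frac12\int_0^4(\dot x^2-x^2)\,dt$ subject to $x(0)=x(4)=0$. Here $l$ is the indicator of $\{(0,0)\}$, and $H=\frac12(p^2+x^2)$.

By joining small copies of the Cantor function, choose a continuous nondecreasing function $c$ with $\dot c=0$ a.e. and $|c(t)-t|\le\pi/8$. Put

$$Q(t)=\tan\Big(\frac\pi4+c(t)-t\Big).$$

This function is continuous and of bounded variation, and $\dot Q+1+Q^2=0$ a.e. Hence $(0,Q,\varepsilon)$ is a dual certificate for $\bar x=0$. Since $Q\ge\tan(\pi/8)$, the set $T$ contains a full tube around $\bar x$. However,

$$J\Big(\eta\sin\frac{\pi t}4\Big)=\eta^2\Big(\frac{\pi^2}{16}-1\Big)<0\qquad(\eta\ne0).$$

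Thus the conclusion of [6, Theorem 1] does not hold for all arcs lying in $T$.

EXAMPLE 2. Let $\dim X=\infty$ and $[a,b]=[0,1]$. Let $K$ be the middle-thirds Cantor set and $\omega(u)=u^\gamma$, where $0<\gamma\le1$. The energy of a probability measure $\mu$ on $K$ is comparable to

$$\sum_j3^{j\gamma}(\mu\otimes\mu)\{|s-t|\le3^{-j}\}.$$

The last factor is at least $2^{-j}$, with equality for the Cantor measure. So the class in Corollary 1(1) is reliable exactly when $\gamma\ge\log2/\log3$.

If $\omega(u)=u\log^\gamma(1/u)$ near zero, with $\gamma\ge0$, then the class in Corollary 1(2) is reliable exactly when $\gamma\le1$. Under (M), therefore, log-Lipschitz continuity suffices, while no Hölder exponent below one does.

If $\lambda_n=n^{-1}\log^\gamma n$ for large $n$, then the class in Corollary 1(3) is again reliable exactly when $\gamma\le1$. This threshold lies strictly beyond the trace class.
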